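# Some Pay, Some Explore: The Exact Limit Cycle of Buying-UCB in Federated Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Buying-UCB algorithm of Pavamana and Singh, each of $M$ identical players pays a price $B$ for the server's data on an arm once the server holds $B+1$ times as many samples as the player does. We ask whether the players end up buying together, and whether their pull counts obey a law of large numbers. With deterministic rewards they all buy at once. We show that any amount of reward noise breaks this symmetry: for $0<B<M-1$, at least $\lceil B\rceil$ players are eventually always left exploring each sub-optimal arm. For every non-integer price in this range we determine the almost sure behavior exactly. Purchases occur in waves of $M-\lceil B\rceil$ players, and the group pull count divided by $\log T$ follows an explicit periodic function of $\log\log T$. The period depends on the fractional part of $B$, and the phase is random and has no atoms. Consequently, the realized regret of the worst-off player does not shrink as $1/M$. The price that maximizes the server's long-run income is asymptotic to $M/2$.

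## I. Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses among arms with unknown means. For a single learner, the long-run behavior of the Upper Confidence Bound (UCB) rule [2] is simple. An arm with gap $\Delta$ is almost surely pulled $(2+o(1))\log T/\Delta^2$ times, exactly as if there were no noise.

Federated bandit algorithms add a rule for when to communicate. Pavamana and Singh [1] tie this rule to a price. Every player uploads its observations to a server, and buys the data on an arm, at cost $B$, when doing so multiplies its sample size by at least $B+1$. They prove upper bounds on the regret and buying cost of the resulting algorithm, Buying-UCB.

We ask what this market actually does. Do identical players buy together, take turns, or buy at unrelated times? Does the law of large numbers of UCB survive?

The answer comes from a feedback in the rule. A player who buys stops exploring the arm, and this slows the growth of the server's data. Once fewer than $B+1$ players are exploring, the server's count grows too slowly to trigger their purchases. The last players in line are therefore stranded until the earlier buyers resume exploring. Reward noise decides who is last, so a lower-order fluctuation changes the leading term.

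### A. Related Work

The closest work is [1]. For a sub-optimal arm, its bounds on the expected numbers of group pulls and group purchases have leading terms $8\min\{M,B+1\}\log T/\Delta^2$ and $M\log\log T/\log(1+B)$. It leaves the individual regret and the optimal price open. Its trigger is a scalar version of the download event of Li and Wang [3], who also prove upper bounds. Its confidence set follows [4]. Other protocols communicate less [5], [6]. We do not propose a new protocol, but determine the exact behavior of this trigger.

Exact asymptotics are known for a single learner. They include strong laws and central limit theorems [7], [8], and the *stability* of UCB, meaning that its pull counts are asymptotically deterministic [9], [10]. Instability is known for Thompson sampling with tied optimal arms [11], and in a worst-case sense [12]. The instability found here occurs on a fixed instance with a unique optimal arm. We know of no earlier exact limit law for UCB players coupled by a per-player ratio trigger.

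We borrow several ideas. Linearizing the index as a random walk is in the spirit of [8]. The merging of groups of buyers resembles bus bunching [13], [14] and absorption among pulse-coupled oscillators [15]. The principle that noise prevents convergence to an unstable orbit is familiar from Pemantle [16]. The proofs use none of these papers' theorems, only textbook probability and the Perron–Frobenius theorem.

*Our Contributions.*

1. For every $0<B<M-1$, we find the sharp upper constant of the group pull count. We also bound the number of purchases from both sides (Theorem 1).
2. For every non-integer price in this range, we prove almost sure convergence to an explicit cycle with a random phase (Theorem 2).
3. We deduce that stability fails, and that some players always carry a fraction of a lone player's exploration that does not depend on $M$ (Corollary 1).
4. We find the asymptotically optimal price, and show that noise reduces the server's best income by a factor of four (Theorem 3 and Remark 3).

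*Organization of the Paper.* Sections II and III recall the model and the algorithm. Section IV states the results, Section V evaluates them on examples, and Section VI concludes. The appendices contain the proofs.

## II. System Model

There are $M\ge2$ players and $N\ge2$ arms. In each round, every player pulls an arm and reports the reward to the server. Rewards are independent and lie in $[0,1]$. Arm $k$ has the same distribution, with mean $\mu_k$, for all players. We assume that the optimal arm, with mean $\mu_*$, is unique, and that every sub-optimal arm has positive variance. Let $\Delta_k=\mu_*-\mu_k$.

Let $n_{p,k}(t)$ count the pulls of arm $k$ by player $p$ before round $t$, and let $n_k^{\rm group}(t)=\sum_p n_{p,k}(t)$. We measure the pulling regret of player $p$ along a sample path by $\sum_k\Delta_kn_{p,k}(T+1)$.

By paying $B>0$, a player receives all past rewards of one arm. Let $P_k(T)$ be the number of purchases of arm $k$ by all players up to round $T$. The server's income equals the group buying cost,
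$$R^{\rm buy}_{\rm group}(T)=B\sum_kP_k(T).$$
The sharing payments in [1] do not depend on $B$, so they do not affect the choice of price.

## III. The Buying-UCB Algorithm

Each player first pulls every arm once. Let $N_{p,k}(t)$ and $N^+_{p,k}(t)$ be the numbers of samples of arm $k$ held by player $p$ before and after the purchases of round $t$. Let $\hat\mu_{p,k}(t)$ be the mean of the latter samples.

### A. The Buying Decision

Fix $\alpha>0$. Arm $k$ is *eligible* for player $p$ in round $t+1$ if, in round $t$,
$$\hat\mu_{p,k}-\alpha\sqrt{\log t/N^+_{p,k}}<\max_{k'\ne k}\Big(\hat\mu_{p,k'}+\alpha\sqrt{\log t/N^+_{p,k'}}\Big).$$
The player buys an eligible arm in round $t$ exactly when
$$n_k^{\rm group}(t)\ge(B+1)N_{p,k}(t).\tag{1}$$

### B. Arm Pulling Decisions

The player then pulls the arm that maximizes
$$\mathrm{UCB}_{p,k}(t)=\hat\mu_{p,k}(t)+\sqrt{2\log t/N^+_{p,k}(t)},\tag{2}$$
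with ties broken by a fixed order.

## IV. Regret Analysis

Write
$$s_k(T)=\frac{2\log T}{\Delta_k^2},\qquad b=B+1,\qquad m=\lceil B\rceil,\qquad\theta=b-m\in(0,1].$$
To leading order, $s_k(T)$ is the pull count of a lone player. For non-integer $B$, $\theta$ is the fractional part of $B$.

### A. Group Regret and Group Buying Cost

**Theorem 1.** Let $0<B<M-1$ and let $k$ be sub-optimal. Almost surely,
$$\lceil B\rceil\le\liminf_{T\to\infty}\frac{n_k^{\rm group}(T)}{s_k(T)},\qquad\limsup_{T\to\infty}\frac{n_k^{\rm group}(T)}{s_k(T)}=B+1,$$
and every limit point of $P_k(T)/\log\log T$ lies in
$$\Big[\frac{M-B-1}{\log(1+B)},\ \frac{M-\lceil B\rceil}{\log(1+B)}\Big].$$

*Proof.* See Appendix B. ∎

For non-integer $B$, define
$$\rho=b+\frac{B\theta}{M-b}.\tag{3}$$
Let $g$ be the continuous function on $(0,\infty)$ with $g(\rho z)=g(z)$ and
$$g(z)=b-\min\Big\{\theta\Big(1-\frac1z\Big),\ (M-b)\Big(\frac\rho z-1\Big)\Big\},\qquad1\le z\le\rho.\tag{4}$$
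It decreases from $g(1)=b$ to $g(b)=b-B\theta/b$, and then increases back to $b$.

**Theorem 2.** Let $0<B<M-1$ be a non-integer and let $k$ be sub-optimal. There is a random variable $\Theta_k\in[1,\rho)$, whose law has no atoms, such that the following hold almost surely.

1. All but finitely many purchases of arm $k$ occur in waves. Wave $j$ takes place in rounds $t$ with $s_k(t)=\Theta_k\rho^j+O(\sqrt{j\rho^j})$. It consists of one purchase by each of exactly $M-\lceil B\rceil$ players. In particular,
$$\lim_{T\to\infty}\frac{P_k(T)}{\log\log T}=\frac{M-\lceil B\rceil}{\log\rho}.$$
2. The group pull count satisfies
$$n_k^{\rm group}(T)=s_k(T)\,g\Big(\frac{s_k(T)}{\Theta_k}\Big)+O\big(\sqrt{\log T\log\log T}\big).\tag{5}$$

*Proof.* See Appendix C. ∎

*Remark 1.* Multiplying (5) by $\Delta_k$ and summing over $k$ gives the group pulling regret. Neither $g$ nor $\rho$ depends on the size of the variance. The peak coefficient $2(B+1)/\Delta_k^2$ is a quarter of the coefficient in the bound of [1], although that bound is in expectation and ours is pathwise.

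### B. Individual Regret

**Corollary 1.** Under the assumptions of Theorem 2:

1. There is no deterministic sequence $n^\star_T$ with $n_k^{\rm group}(T)/n^\star_T\to1$ in probability.
2. Almost surely, for every large $T$, at least $\lceil B\rceil$ players satisfy
$$n_{p,k}(T)\ge\Big(\frac{B}{2B+1}-o(1)\Big)s_k(T).$$

*Proof.* See Appendix D. ∎

*Remark 2.* By Theorem 1, the average player makes at most $((B+1)/M+o(1))s_k(T)$ pulls. By Corollary 1, no bound of order $\log T/M$ holds for all players along a sample path when $B$ is fixed.

### C. The Server's Price

**Theorem 3.** Let $0<\alpha<\sqrt2$ and $B>0$. Almost surely, the optimal arm is bought finitely often, and every limit point of the *income rate* $R^{\rm buy}_{\rm group}(T)/((N-1)\log\log T)$ lies in
$$\Big[\frac{B(M-B-1)^+}{\log(1+B)},\ \frac{B(M-B)^+}{\log(1+B)}\Big].\tag{6}$$
For non-integer $B<M-1$, the rate converges to $B(M-\lceil B\rceil)/\log\rho$. As $M\to\infty$, the best limiting rate is $(\frac14+o(1))M^2/\log M$. Prices $B=B(M)$ attain it if and only if $B/M\to\frac12$.

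*Proof.* See Appendix D. ∎

*Remark 3.* With deterministic rewards, all $M$ players buy together and the income rate is $MB/\log\frac{b(M-1)}{M-b}$ (see Appendix D). Its maximum is $(1+o(1))M^2/\log M$, attained at $B=(1-o(1))M$. For large $M$, arbitrarily small noise thus halves the optimal price and divides the best income by four.

## V. Numerical Examples

The following values come from the formulas above, not from simulation. For $M=2$ and $B=\frac12$, we get $\rho=2$. Only one player buys in each wave, successive waves occur in rounds $t$ and $t^{2+o(1)}$, and $n_k^{\rm group}/s_k$ oscillates between $4/3$ and $3/2$.

For $M=50$:

| $B$ | Buyers per wave | $\rho$ | Range of $g$ | Income rate | Rate without noise |
|---|---|---|---|---|---|
| 4.5 | 45 | 5.55 | [5.09, 5.5] | 118 | 125 |
| 20.5 | 29 | 21.86 | [21.02, 21.5] | 193 | 284 |
| 40.5 | 9 | 43.88 | [41.01, 41.5] | 96 | 370 |

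The waves are doubly exponentially spaced. Our limits therefore do not describe the horizon $T=10^4$ simulated in [1], where the best price for $M=50$ was about $45$.

## VI. Conclusion and Future Work

Under Buying-UCB, reward noise splits identical players into buyers and explorers, and the price fixes the size of each group. At non-integer prices, this determines the leading terms of the regret and of the number of purchases. At integer prices we obtain only the bounds of Theorems 1 and 3, and the exact limit remains open. The length of the transient and the corresponding limits in expectation also remain open.

## Appendix A: Preliminaries

Fix a sub-optimal arm $k$ and drop it from the notation. Put $\lambda=2/\Delta$ and $\varepsilon(s)=\sqrt{s\log s}$. We place round $t$ at *time* $s=2\log t/\Delta^2$. Counts and sums are recorded after that round's purchases and before its pulls, and are held constant until the next round. "Late" means beyond an almost surely finite random time. Implied constants are deterministic.

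Let $W_q(i)$ be the sum of the first $i$ rewards in player $q$'s reward sequence for the arm, minus $i\mu_k$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely, for all large $H$,
$$|W_q(j)-W_q(i)|\le\sqrt{2(j-i)\log H}\qquad(0\le i\le j\le H).\tag{7}$$
The same holds for every arm.

The data of player $p$ consist of a prefix of each player's sequence. Let $N_p$ be their number and $E_p$ their centered sum. By (7), $E_p=O(\sqrt{N_p\log N_p})$ for large $N_p$, however the prefixes were selected. Let $G=\sum_qn_q$ and $E=\sum_qW_q(n_q)$, and define
$$Y_p=N_p-\lambda E_p,\qquad\Gamma=G-\lambda E,\qquad Z_p=bN_p-G.$$
We call $Z_p$ the *slack* of player $p$.

List the times of all purchases of the arm as $x_1\le x_2\le\cdots$, and put $a_n=\max\{x_n,\Gamma(x_n)\}$. Let $e_p(s)$ be the value $a_n$ of the last purchase made by $p$ up to time $s$, or $0$ if there is none. Player $p$ *rests* at time $s$ if $s<e_p(s)$, and *explores* otherwise. Let $X(s)$ be the number of explorers.

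**Lemma 1.** For any $B>0$, almost surely, the following hold at late times.

(a) $Y_p(s)=\max\{s,e_p(s)\}+O(\log s)$.

(b) $G(s)\le bs+O(\varepsilon(s))$. If $p$ makes purchase $n$, then
$$G(x_n)=bN_p(x_n-)+O(1),\qquad a_n=bx_n+O(\varepsilon(x_n)),\qquad e_p(x_n-)\le x_n+O(\varepsilon(x_n)).$$

(c) The interval $[s,2s]$ contains $O(1)$ purchases.

(d) The time that $p$ spends exploring in $[0,s]$ is $n_p(s)-\lambda W_p(n_p(s))+O(\log^2s)$.

*Proof.* Every sample size $N^+_{p,k}$ tends to infinity. Otherwise that arm's index would be of order $\sqrt{\log t}$, while an arm that $p$ pulls infinitely often has index $o(\sqrt{\log t})$. So all estimates converge, and every sub-optimal arm is eligible in all late rounds. In particular, the recorded slacks are positive at late times.

A late pull of arm $k$ requires a bonus of at least $\Delta/2$, that is, $N_p\le4s$. Hence each player makes $O(\log t)$ sub-optimal pulls, $G=O(s)$, and the index of the optimal arm is $\mu_*+O(\sqrt{\log t/t})$.

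(a) From (2),
$$\lambda N_p(\mathrm{UCB}_{p,k}-\mu_*)=\lambda E_p+2\sqrt{N_p}\big(\sqrt s-\sqrt{N_p}\big)=s-Y_p-\big(\sqrt s-\sqrt{N_p}\big)^2.\tag{8}$$
If $p$ pulls arm $k$, then (8) is at least $-o(1)$, so $Y_p\le s+1$.

If $p$ pulls the optimal arm, then (8) is at most $o(1)$, so $\sqrt s-\sqrt{N_p}\le O(\sqrt{\log s})$. If also $Y_p<s$, then $N_p-s<\lambda E_p$, so $\sqrt{N_p}-\sqrt s\le O(\sqrt{\log s})$. By (8), a pull of the optimal arm therefore implies $Y_p\ge s-O(\log s)$.

The value of $Y_p$ is never more than $O(\log s)$ below any of its earlier values. Indeed, the added data form at most $M$ blocks, and by (7) a block of length $i$ contributes at least $i-O(\sqrt{i\log s})\ge-O(\log s)$. Player $p$ pulled the optimal arm within the last $O(\log t)$ rounds, which span time $o(1)$. Also, $Y_p=\Gamma$ just after its last purchase. These facts give the lower bound in (a).

If $p$ has not pulled arm $k$ since its last purchase, then $Y_p\le e_p$. Otherwise, its last pull gives $Y_p\le s+O(1)$. This is the upper bound.

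(b) The count $G$ increases only when some player $p$ pulls arm $k$. At such a time, $G<bN_p\le bs+O(\varepsilon(s))$. Apart from purchases, slacks change by $O(1)$ per round. Hence (1) gives, for the buyer $p$,
$$G(x_n)=bN_p(x_n-)+O(1)=b\max\{x_n,e_p(x_n-)\}+O(\varepsilon(x_n)).$$
Comparing with the upper bound on $G$ proves the remaining claims.

(c) By (b), successive purchase times of one player have ratio at least $b-o(1)$.

(d) Between purchases by $p$, the quantities $Y_p$ and $n_p-\lambda W_p(n_p)$ have the same increments. Apply (a) on each of these $O(\log s)$ intervals and sum. ∎

We record three consequences. Write $\nabla$ for an increment over an interval. First, if $p$ explores for a total time $I$ in a late interval ending by time $s$, then (d) and (7) give
$$\nabla n_p=I+\lambda\nabla W_p(n_p)+O(\log^2s)=I+O\big(\sqrt{I\log s}+\log^2s\big).\tag{9}$$

Second, define $F(s)=bs-\int_0^sX$. By (d), $F=bs-\Gamma+O(\log^2s)=bs-G+O(\varepsilon(s))$. Thus
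$$F'=b-X,\qquad F(s)\ge-O(\varepsilon(s)),\qquad F(x_n)=O(\varepsilon(x_n)).\tag{10}$$

Third, if $b<M$, there are infinitely many purchases, and $x_{n+1}=O(x_n)$ for late $n$. Indeed, in the absence of further purchases all players resume exploring, by time $(b+o(1))x_n$ when $n$ is late. From then on $F'=b-M<0$, and (10) limits how long this can last.

## Appendix B: Proof of Theorem 1

Assume $0<B<M-1$. An *epoch* is a time at which some player buys or stops resting. The first lemma shows that noise separates the slacks of the explorers.

**Lemma 2.** Fix $\gamma\in(0,1)$. Almost surely, the following holds for all late consecutive epochs $\sigma<\sigma'$ with $\sigma'-\sigma\ge\sigma^\gamma$. At most one explorer of $[\sigma,\sigma')$ has slack $Z_p(\sigma'-)\le d:=\sigma^{\gamma/20}$, and none does if $X(\sigma)<b$.

*Proof.* Put $X=X(\sigma)$ and $\ell=\sigma'-\sigma=O(\sigma)$. By (9), every explorer satisfies
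$$Z_p(\sigma'-)=Z_p(\sigma)+(b-X)\ell+O(\sqrt{\ell\log\sigma}).$$
Since $Z_p(\sigma)>0$, this settles the case $X<b$.

Otherwise, fix two explorers $p,q$. We show that the event that $\ell\ge\sigma^\gamma$ and both final slacks are at most $d$ has conditional probability $O(\sigma^{-c})$ at time $\sigma$, for some $c>0$, apart from failures of the estimates of Appendix A. By Lemma 1(c), $\sigma^{-c}$ is summable over epochs. The conditional Borel–Cantelli lemma then finishes the proof.

*Case $X>b$.* The number $\ell_0=Z_q(\sigma)/(X-b)$ is known at time $\sigma$. On the event in question, $\ell=\ell_0+O(\sqrt{\ell\log\sigma})$, so $\ell_0\ge\sigma^\gamma/2$.

Let $V_p,V_q$ be the centered sums of the next $\lfloor\ell_0\rfloor$ rewards of the two players. By (9) and (7),
$$\nabla(Z_p-Z_q)=b\lambda(V_p-V_q)+O(\ell_0^{1/3}).$$
So $V_p-V_q$ must lie in an interval of length $O(\ell_0^{1/3})$ that is known at time $\sigma$. The variance is positive, so the Berry–Esseen theorem bounds the probability by $O(\ell_0^{-1/6})=O(\sigma^{-\gamma/6})$.

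*Case $X=b$.* Here $b\ge2$ is an integer. We use only (9) and $\sigma'=O(\sigma)$, whose failure can be seen from the history. We may therefore stop the process at their first failure after a fixed time $s_0$, and let $s_0\to\infty$ at the end.

Within $[\sigma,\sigma')$, (9) gives for every explorer
$$\nabla Z_p=\lambda\Big(b\nabla W_p-\sum_{q'\text{ exploring}}\nabla W_{q'}\Big)+O(\log^2\sigma).$$
Let $\tau\in[\sigma,\sigma')$ be a stopping time with $Z_q(\tau)\le R$, where $d\le R\le R_0:=\sigma^{\gamma/4}$. Consider the following event. For all $i\le4R^2$, $\lambda$ times the centered sum of the next $i$ rewards is within $R/(20M)$ of $-i/R$ for player $q$, and within $R/(20M)$ of $0$ for every other explorer. By Donsker's theorem and the full support of Wiener measure, this event has conditional probability at least a constant $\pi>0$.

On this event, $\nabla Z_q\le-\nabla n_q/R+R/4$ and $\nabla Z_p\ge-R/4$ for times in $[\tau,\tau+2R^2]$ before $\sigma'$. Since $Z_q$ stays positive, (9) yields
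$$\sigma'\le\tau+2R^2\quad\text{and}\quad Z_p\ge Z_p(\tau)-R/4\ \text{ on }[\tau,\sigma').$$

Let $U=\max\{Z_p,Z_q\}$. Applying this fact at intervals of length $2R_0^2$, the probability that $\ell\ge\sigma^\gamma$ and $U\le R_0$ throughout is $\exp(-\Omega(\sigma^{\gamma/2}))$.

If instead $U$ exceeds $R_0$, it must afterwards descend through the levels $R=2^{-i}R_0$ down to $d$. When it first reaches a level $R$, apply the fact to the player with the smaller slack. With probability at least $\pi$, $U$ then stays above $R/2$ until $\sigma'$. There are $(\gamma/5)\log_2\sigma-O(1)$ levels, so the descent has probability $O(\sigma^{-c})$. ∎

**Lemma 3.** Almost surely, $X(s)\ge m$ for all late $s$.

*Proof.* Let $x$ be a late purchase time with $X\ge m$ on $[x-\sqrt x,x)$. We claim that $X(x)\ge m$.

By Lemma 1, $[x/2,x]$ contains at most a constant number $K$ of epochs. The $K+1$ intervals
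$$(x-x^{2\gamma},\ x-x^{\gamma/40}),\qquad\gamma\in\{80^{-i}/4:0\le i\le K\},$$
are disjoint, so one of them contains no epoch. Let $\sigma<\sigma'\le x$ be the consecutive epochs around it. Then $\sigma\asymp x$, $\sigma'-\sigma\ge\sigma^\gamma$ and $X(\sigma)\ge m$.

By (9), $G$ grows by $O(x^{\gamma/40})$ during $[\sigma',x]$. Any explorer who buys in that interval therefore had $Z_p(\sigma'-)\le\sigma^{\gamma/20}$. By Lemma 2, at most one explorer of $[\sigma,\sigma')$ does so, and none does if $X(\sigma)=m<b$. The claim follows.

Since $X$ decreases only at purchases, it remains to find arbitrarily late intervals $[u-\sqrt u,u]$ on which $X\ge m$. If there were none, the set $\{X\ge m\}$ would have measure $O(\sqrt s)$ in $[s,2s]$. Then $F(s)\ge(1+\theta-o(1))s$, contradicting (10). ∎

*Proof of Theorem 1.* We have $G(s)=\int_0^sX+O(\varepsilon(s))$. Lemma 3 gives the bound on the liminf, and (10) gives the limsup.

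By Lemma 1(b), purchase $n$ starts a rest lasting from $x_n$ to $(b+o(1))x_n$. Hence, with $s=s_k(T)$,
$$\int_1^s\frac{M-X(u)}u\,du=(1+o(1))P_k(T)\log b.$$
Also, $m-o(1)\le u^{-1}\int_0^uX\le b+o(1)$. Integration by parts places $\int_1^sX(u)\,du/u$ between $(m-o(1))\log s$ and $(b+o(1))\log s$. Finally, $\log s=\log\log T+O(1)$. ∎

## Appendix C: Proof of Theorem 2

Now $\theta<1$. By Lemma 3, at late times either $X=m$ and $F'=\theta>0$, or $X>m$ and $F'\le\theta-1<0$. We first show that the purchases settle into $\kappa$ interleaved sequences of waves, and then that $\kappa=1$.

**Lemma 4.** Almost surely, there exist an integer $\kappa\ge1$, a number $\delta>0$, times $y_0<y_1<\cdots$, and a $\kappa$-periodic sequence of positive integers $c_j$ with $c_1+\dots+c_\kappa=M-m$, such that the following hold.

1. All late purchases belong to waves. Wave $j$ starts at $y_j$, lasts $O(\varepsilon(y_j))$, consists of purchases by $c_j$ distinct explorers, and leaves exactly $m$ explorers.
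2. For $j\ge\kappa$,
$$(1+\delta)y_{j-1}\le by_{j-\kappa}\le(1-\delta)y_j.\tag{11}$$
The players who resume exploring between waves $j-1$ and $j$ are exactly the buyers of wave $j-\kappa$.

*Proof.* We begin with an observation, valid for a large constant $C$. Let $x$ be a late purchase time. Suppose that $(u,v)\subset[x,2bx]$ contains no point $a_i$, and that $v-u\ge Cw$, where $w=u-x+\varepsilon(x)$. Then
$$X=m\text{ on }(u+Cw,v),\quad\text{and no purchase occurs in }\big(u+Cw,\ v+(v-u)/C\big).\tag{12}$$
Indeed, $X$ is non-increasing on $(u,v)$, and $F(u)=O(w)$. By (10), $X>m$ can last only for time $O(w)$. So $F(s)=\theta(s-u)+O(w)$ on $[u,v]$. Now (12) follows because $F$ is Lipschitz and a purchase requires $F=O(\varepsilon(x))$.

Next define
$$S_n=\{x_n\}\cup\{a_i:i\le n,\ a_i>x_n\}.$$
This set has $O(1)$ points. Both its maximum and $a_n$ equal $bx_n+O(\varepsilon(x_n))$. Let $k_\eta(n)$ count the gaps between neighboring points that exceed $\eta x_n$, and put
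$$\kappa=\max_{\eta>0}\ \liminf_{n\to\infty}k_\eta(n)\ge1.$$
Fix $\delta_0>0$ attaining the maximum, and cut $S_n$ into *components* at the gaps exceeding $\delta_0x_n$. Every late $S_n$ has at least $\kappa+1$ components.

Choose $\delta_1$ sufficiently small relative to $\delta_0$, and then $\delta_2$ sufficiently small relative to $\delta_1$. Call $n$ *good* if $S_n$ has exactly $\kappa+1$ components, each of diameter at most $\delta_1x_n$, with the first and last of diameter at most $\delta_2x_n$. There are arbitrarily late good indices, because $k_\eta(n)=\kappa$ infinitely often for every $\eta\le\delta_0$.

Let $n$ be late and good. Let $u$ be the maximum of the first component. Let $v$ be the minimum of the second component, less a sufficiently large constant multiple of $\varepsilon(x_n)$. No $a_i$ lies in $(u,v)$, since $a_i\ge bx_n-O(\varepsilon(x_n))$ for $i>n$. So (12) applies with $w\le2\delta_2x_n$.

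Let $n'$ be the first purchase after time $u+Cw$. The points $a_i$ with $n<i<n'$ lie within $O(\delta_2x_n)$ of $a_n$. Adjoin them to the last component, whose diameter remains at most $\delta_1x_n$. By (12), $x_{n'}$ exceeds the whole second component by at least $\delta_0x_n/(2C)$.

Thus $S_{n'}$ is covered by $\kappa+1$ sets: $\{x_{n'}\}$, the $\kappa-1$ old components after the second, and $\{a_{n'}\}$. Each set meets at most one component of $S_{n'}$, and there are at least $\kappa+1$ components. So these sets are exactly the components. The first is $\{x_{n'}\}$ and the last is $\{a_{n'}\}$. Hence $n'$ is good, and in the next step $w=\varepsilon(x_{n'})$.

Iterating, and discarding the first step, produces waves of length $O(\varepsilon(y_j))$. At the start of wave $j-1$, the second component lies within $O(\varepsilon(y_j))$ of $by_{j-\kappa}$. The separations just proved, together with $y_j=O(y_{j-1})$, give (11).

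By (11) and Lemma 1(b), only explorers buy, each at most once per wave. By (12), each wave leaves $m$ explorers. There are $m+c_{j-\kappa}$ explorers before wave $j$, so $c_j=c_{j-\kappa}$. The $M-m$ players resting after a wave are the buyers of the last $\kappa$ waves, which gives the sum. ∎

For purchase $n$, made by player $p$, define its *noise* by
$$\xi_n=\lambda\big(bE_p(x_n-)-E(x_n)\big).$$

**Lemma 5.** Suppose that, for all waves $l\ge l_0$, every purchase in wave $l$ has $\xi_n=\theta\zeta_l+O(\phi_l)$. Here $l_0$ is late and $\phi_l\ge\log^2y_l$ is non-decreasing. Put $u_l=y_l+\zeta_l$ and $\omega_l=\theta/c_l\in(0,1)$. Then, for $l\ge l_0+\kappa$,
$$bu_{l-\kappa}=(1-\omega_l)u_l+\omega_lu_{l-1}-\zeta_l+m\zeta_{l-\kappa}+O(\phi_l).\tag{13}$$

*Proof.* The buyer is an explorer, so Lemma 1(a) and (b) give
$$a_n=bx_n+\xi_n+O(\log x_n),\qquad F(x_n)=-\xi_n+O(\log^2x_n).$$
Between the first and last purchases of a wave, $X>m$ and so $F'\le\theta-1$. Hence wave $l$ lasts $O(\phi_l)$, and its buyers resume at time $by_l+\theta\zeta_l+O(\phi_l)$. Integrating $F'$ from $y_{l-1}$ to $y_l$ gives
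$$-\theta\zeta_l+\theta\zeta_{l-1}=\theta(y_l-y_{l-1})-c_l\big(y_l-by_{l-\kappa}-\theta\zeta_{l-\kappa}\big)+O(\phi_l).$$
Rearranging, with $b-\theta=m$, yields (13). ∎

Lemma 5 always applies with $\zeta=0$ and $\phi_l=\varepsilon(y_l)$. If $\kappa=1$, then $\omega=\theta/(M-m)$ and $(b-\omega)/(1-\omega)=\rho$. So $y_l=\rho y_{l-1}+O(\varepsilon(y_l))$. The relative errors decay geometrically, and therefore
$$y_l=\Theta'\rho^l+O(\varepsilon(y_l))\quad\text{for some }\Theta'>0.\tag{14}$$

**Lemma 6.** Almost surely $\kappa=1$. Moreover, $\mathbb P(\Theta'\in\vartheta\rho^{\mathbb Z})=0$ for every $\vartheta>0$.

*Proof.* The idea is that either exceptional event would require the past to anticipate the noise of a future wave.

Suppose that one of the claims fails. By countable additivity, there is an event $\mathcal E$ of positive probability on which all of the following are fixed:

- $\kappa$, a rational $\delta$, and the sequence $(c_j)$;
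- the index of the first purchase of wave $0$;
- a time beyond which all the preceding estimates hold;
- if $\kappa=1$, the value of $\Theta'$.

On $\mathcal E$, $y_{l+1}$ is the first purchase time after $(1+\delta)y_l$. So the waves can be read from the history. Every player pulls the arm infinitely often on $\mathcal E$, so $\mathcal E$ is determined by the full history. Let $\mathcal F_\sigma$ be the history up to time $\sigma$. By Lévy's zero–one law,
$$\mathbb P(\mathcal E\mid\mathcal F_\sigma)\to1\quad\text{almost surely on }\mathcal E,\text{ along integers }\sigma.\tag{15}$$
Implied constants below may depend on the fixed data, but not on $\sigma$ or on the parameter $L$ of Step 2.

*Step 1: Choice of $\sigma$.* By Donsker's theorem and Kolmogorov's zero–one law, almost surely
$$\liminf_{H\to\infty}H^{-1/2}\max_q\max_{i\le H}|W_q(i)|=0.$$
For $H$ along a subsequence attaining this limit, take the last $j$ with $2y_j\le H$, and put $\sigma=\lfloor(1-\delta/2)y_j\rfloor$. Then $n_q(\sigma)\le H=O(\sigma)$. So almost every path in $\mathcal E$ has arbitrarily large $\sigma$ of this form with
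$$|W_q(i)|\le\sqrt\sigma\quad\text{for all }q\text{ and all }i\le n_q(\sigma).\tag{16}$$

Fix such a history up to time $\sigma$. By (11), it has $m+c_j$ explorers. In every continuation that lies in $\mathcal E$, the next epoch is the start of wave $j$. By (10), this occurs at time $\sigma+F(\sigma)/(c_j-\theta)+O(\varepsilon(\sigma))$. So it differs by $O(\varepsilon(\sigma))$ between continuations, and by (9) each explorer first makes at least $\delta\sigma/4$ more pulls.

*Step 2: A family of possible futures.* Split the explorers into a set $\mathcal A^+$ of size $m$ and a set $\mathcal A^-$ of size $c_j$. For $L\ge0$, put $h_q=L/m$ on $\mathcal A^+$, $h_q=-L/c_j$ on $\mathcal A^-$, and $h_q=0$ otherwise. Then $\sum_qh_q=0$. Let $\mathcal P_L$ be the event that, for all $q$ and all $i\ge0$,
$$\Big|W_q(n_q(\sigma)+i)-W_q(n_q(\sigma))-h_q\sqrt\sigma\min\Big\{1,\frac{4i}{\delta\sigma}\Big\}\Big|\le\sqrt\sigma\Big(1+\frac i\sigma\Big)^{2/3}.$$
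For large $\sigma$, we have $\mathbb P(\mathcal P_L\mid\mathcal F_\sigma)\ge\pi_L>0$. To see this, fix a large constant $K$. By Donsker's theorem and full support, the left side is at most $\sqrt\sigma/2$ for all $i\le K\sigma$ with probability bounded below. Given this, Kolmogorov's maximal inequality on dyadic blocks bounds the probability of a later failure by $O(K^{-1/3})$.

*Step 3: The noise on $\mathcal E\cap\mathcal P_L$.* Let $L$ be zero or sufficiently large, and put $\phi_l=\sqrt\sigma(y_l/\sigma)^{2/3}$. We claim that Lemma 5 applies from $l_0=j-\kappa$, with
$$\zeta_j=\zeta:=-\frac{\lambda bL\sqrt\sigma}{\theta c_j},\qquad\zeta_l=0\quad(l\ne j).$$
For $l<j$, this follows from (16).

In a wave $l\ge j$, the shifts $h_q\sqrt\sigma$ are complete and cancel in the total, so $E=O(\phi_l)$. Likewise, $E_p=O(\phi_l)$ if $p$ has bought since time $\sigma$, and $E_p=h_p\sqrt\sigma+O(\phi_l)$ otherwise. This proves the claim for $L=0$.

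Now let $L$ be large. If $p$ buys in a wave while an explorer $q$ does not, then (1) gives $N_p\le N_q+O(1)$ just before the purchase. By Lemma 1(a), at that moment
$$E_p\le E_q+O(\log y_l).\tag{17}$$
If a member of $\mathcal A^+$ bought in wave $j$, some member of $\mathcal A^-$ would not, contradicting (17). So the buyers of wave $j$ are exactly $\mathcal A^-$, which gives the stated $\zeta_j$.

In later waves, only members of $\mathcal A^+$ can still carry a shift, and it is positive. If one of them buys, at least one of the $m$ explorers left by that wave carries no shift. Then (17) gives $E_p=O(\phi_l)$ for this buyer too. The claim follows.

*Step 4: The past determines $\zeta$.* We find a quantity $J$, determined by the history up to $\sigma$, such that on $\mathcal E\cap\mathcal P_L$,
$$J=\beta\zeta+O(\sqrt\sigma),\tag{18}$$
where $\beta$ does not depend on $L$ and is bounded away from zero.

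*Suppose $\kappa=1$.* The equations (13) with $l\ge j+2$ contain no $\zeta$. Iterating them backward from infinity and using (14) gives $y_{j+1}=\Theta'\rho^{j+1}+O(\sqrt\sigma)$. The equations with $l=j+1$ and $l=j$ then give (18), with
$$J=y_{j-1}-\Theta'\rho^{j-1},\qquad\beta=\frac{m/\rho-1}{b-\omega}<0.$$

*Suppose $\kappa\ge2$.* Write $U_l=(u_l,\dots,u_{l+\kappa-1})$. Without its $\zeta$ terms and its error, (13) says that $U_l=\Pi_lU_{l+\kappa}$, where $\Pi_l$ is a nonnegative matrix depending only on $l\bmod\kappa$. Its diagonal, its subdiagonal and its upper right entry are positive, so it is primitive. Its row sums are at most $1/b$.

By the Perron–Frobenius theorem, this homogeneous recursion has a positive solution $(v_l)$ with $v_{l+\kappa}=rv_l$ for some $r\ge b$. Moreover, $(r\Pi_l)^i$ converges as $i\to\infty$ to a projection onto the line through $(v_l,\dots,v_{l+\kappa-1})$.

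Apply Lemma 5 first with $\zeta=0$ and error $\varepsilon(y_l)$, and multiply by the positive left eigenvector of $\Pi_l$. The relative errors are summable, so $y_{l+i\kappa}\asymp r^iy_l$, uniformly in $i\ge0$ and in large $l$.

Now apply Lemma 5 as in Step 3. The equations with $l>j+\kappa$ contain no $\zeta$, so for every $i$,
$$U_{j+1}=(r\Pi_{j+1})^i\,r^{-i}U_{j+1+i\kappa}+O\Big(\sqrt\sigma\sum_{h\ge0}r^{-h}r^{2h/3}\Big).$$
The vectors $r^{-i}U_{j+1+i\kappa}$ are bounded in $i$. Letting $i\to\infty$, we find a number $\nu$ with $u_l=\nu v_l+O(\sqrt\sigma)$ for $j<l\le j+\kappa$.

Using (13) for $l=j+\kappa,\dots,j$ in turn, we get
$$u_l=\nu v_l+\zeta w_l+O(\sqrt\sigma)\qquad(j-\kappa\le l\le j).$$
Here $w_j=m/b$, and $0\le w_l\le m/b$ for $j-\kappa<l<j$. The last step gives
$$bw_{j-\kappa}=(1-\omega_j)w_j+\omega_jw_{j-1}-1\le-\theta/b.$$
Eliminating $\nu$ yields (18), with
$$J=\frac{v_{j-\kappa}}{v_{j-\kappa+1}}\,y_{j-\kappa+1}-y_{j-\kappa},\qquad\beta\ge-w_{j-\kappa}\ge\frac\theta{b^2}.$$
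Both waves appearing in $J$ precede $\sigma$, because $\kappa\ge2$.

*Step 5: Contradiction.* Fix $L$ so large that (18) cannot hold, for the same $J$, both with this $L$ and with $L=0$. Given the history, $\mathcal E$ is then disjoint from $\mathcal P_0$ or from $\mathcal P_L$. Hence
$$\mathbb P(\mathcal E\mid\mathcal F_\sigma)\le1-\min\{\pi_0,\pi_L\}$$
for arbitrarily large $\sigma$, on almost every path in $\mathcal E$. This contradicts (15). ∎

*Proof of Theorem 2.* By Lemma 6, $\kappa=1$, so every wave has $M-m$ buyers. Renumber the waves so that the constant in (14) lies in $[1,\rho)$, and call it $\Theta_k$. By Lemma 6, it has no atoms. This proves part 1.

Except on a set of length $O(\varepsilon(y_j))$, we have $X=m$ on $[y_j,by_j]$ and $X=M$ on $[by_j,y_{j+1}]$. By (10), on $[y_j,y_{j+1}]$,
$$F(s)=\min\{\theta(s-y_j),\ (M-b)(y_{j+1}-s)\}+O(\varepsilon(s)).$$
Substituting (14) and $G=bs-F+O(\varepsilon(s))$ gives (5). ∎

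## Appendix D: Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Choose deterministic horizons $T_j$ with $s_k(T_j)=\rho^j+o(1)$. By (5), $n_k^{\rm group}(T_j)/\rho^j\to g(1/\Theta_k)$ almost surely. The function $g$ is positive and takes each value at most twice per period. So the limit is positive and has no atoms, which proves part 1.

For part 2, let $s\in[y_j,y_{j+1}]$. The $m$ explorers left by wave $j-1$ explored throughout $[y_{j-1},y_j)$. Those left by wave $j$ explored throughout $[y_j,s)$. By (9) and (14), every member of one of these two groups has at least
$$\max\{(1-1/\rho)y_j,\ s-y_j\}-o(s)\ge\Big(\frac{\rho-1}{2\rho-1}-o(1)\Big)s$$
pulls. Since $\rho>B+1$, the fraction exceeds $B/(2B+1)$. ∎

*Proof of Theorem 3.* By Lemma 1(a), $N^+_{p,k}(t)\ge(1-o(1))s_k(t)$ for every sub-optimal arm $k$. In the eligibility test, its upper bound is therefore at most $\mu_k+\alpha\Delta_k/\sqrt2+o(1)$. The lower bound of the optimal arm tends to $\mu_*$. Since $\alpha<\sqrt2$, the optimal arm is ineligible in all late rounds.

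For $B<M-1$, (6) and the exact rate now follow from Theorems 1 and 2.

For $B\ge M-1$, we have $F'\ge M-X$. By (10), the total resting time before $x_n$ is $O(\varepsilon(x_n))$. A purchase in $[x_n^{2/3},x_n/(2b)]$ would contribute more than this. So by Lemma 1(c), $[x_n^{2/3},x_n]$ contains $O(1)$ purchases. Hence $P_k(T)=O(\log\log s_k(T))=o(\log\log T)$, and the rate is zero. This proves (6) for all $B$.

Finally, let $M\to\infty$. If $B/M\to z\in(0,1]$, both ends of (6) equal $(z(1-z)+o(1))M^2/\log M$. If $B/M\to0$, both are $o(M^2/\log M)$, because $B/\log(1+B)$ is increasing. For $B\ge M$, both vanish. The last claim follows by passing to subsequences, since $z(1-z)$ has its unique maximum $\frac14$ at $z=\frac12$. ∎

*Verification of Remark 3.* Appendix A does not use positive variance. With deterministic rewards all players act identically, so they buy simultaneously. For $B<M-1$ and successive purchase times $x<x'$, (10) gives
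$$b(x'-x)-M(x'-bx)=O(\varepsilon(x')).$$
Hence $x'/x\to b(M-1)/(M-b)$, which gives the stated rate. This rate is at most $MB/\log(1+B)$, and it equals $(z+o(1))M^2/\log M$ when $B/M\to z\in(0,1)$. Its maximum is therefore $(1+o(1))M^2/\log M$, and attaining it requires $B/M\to1$. ∎
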